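# Gaussian Independence Models over Four Variables: A Proof without Computer Search

Claude

*Autonomous unpublished manuscript*

The conditional independence statements satisfied by a random vector form its *independence model*. For regular Gaussian vectors with four components, the possible models were determined by R. Lněnička and F. Matúš [1]. P. Šimeček [2] extended the classification to all Gaussian vectors, with the following result.

**Theorem.** *Up to permutations of the variables, exactly 80 independence models over four variables are representable by a Gaussian distribution, possibly singular, and exactly 53 of them by a regular one. They are the models listed in the Appendix.*

The proof in [2] generates 178 candidate classes by computer, eliminates 98 of them, and finds variance matrices for all but one of the others by exhaustive search. The regular case is treated in [1] by enumerating the so-called gaussoids and then deciding their representability; see also [3]. The recent catalogue [4] takes its Gaussian lists from [1] and [2].

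This paper gives a proof that can be checked by hand and uses neither list. Apart from 17 classes built from smaller models, the regular models are *matchings* in a graph with eight vertices, and so can be described by paths and cycles. Five classes of matchings are impossible. Of the other 36, two families of matrices represent 34, and two numerical matrices represent the rest. The singular models are then read off from lines in a plane.

Several ingredients are known. Duality, the rules behind Lemma 1 and the five impossible classes appear in [1]. The identities in Lemma 5 are those underlying M. Studený's rules for structural semigraphoids [5]. The models that we call matchings were considered, and counted by computer, by T. Boege and T. Kahle [6] under the name ELU. Matrices depending on powers of a small parameter were used in [1] and [7]. Lemma 9 is related to Matúš's use of Hadamard products [8] and to his linear description of statements with at most one conditioning variable [9]. What we add is the organization by shapes of matchings, their uniform representation, and the direct treatment of the singular case.

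## 1 Preliminaries

Let $N=\{1,2,3,4\}$. A **statement** $ij|K$ consists of an unordered pair $ij$ and a set $K\subseteq N\setminus\{i,j\}$. Its **order** is $|K|$. We write $ij$ for $ij|\emptyset$ and denote unions by juxtaposition. A **model** is a set of statements, and its **class** is its orbit under permutations of $N$. A Gaussian vector $\xi$ **represents** the model $\{ij|K:\ \xi_i\perp\!\!\!\perp\xi_j\mid\xi_K\}$. The vector is **regular** if its variance matrix $\Sigma=(\sigma_{ij})$ is positive definite. We call a model regular if it has a regular representation.

Write $\Sigma$ as the Gram matrix of a **configuration** of vectors $v_1,\dots,v_4$ in a Euclidean space. The **residual** of $v_i$ given $K$ is its component orthogonal to all $v_k$, $k\in K$. Let $\sigma_{ij|K}$ be the inner product of the residuals of $v_i$ and $v_j$. The conditional distribution given $\xi_K$ is Gaussian with covariances $\sigma_{ij|K}$ (cf. [10], Appendix C). Hence $ij|K$ holds if and only if $\sigma_{ij|K}=0$. If $\Sigma_K$ is invertible, then

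$$\sigma_{ij|K}=\sigma_{ij}-\Sigma_{i,K}\Sigma_K^{-1}\Sigma_{K,j}=\frac{\det\Sigma_{iK,jK}}{\det\Sigma_K}.\tag{1}$$

The model does not change when a zero vector is replaced by a unit vector orthogonal to all the others. We therefore assume that all vectors are nonzero. They may be rescaled freely, and in terms of the correlations $r_{ij}$,

$$ij\iff r_{ij}=0,\qquad\qquad ij|k\iff r_{ij}=r_{ik}r_{jk}.\tag{2}$$

For regular $\Sigma$, Jacobi's formula for complementary minors shows that $\Sigma^{-1}$ represents the **dual** model, in which each $ij|K$ is replaced by $ij|(N\setminus ijK)$.

A configuration is **connected** if it cannot be split into two nonempty, mutually orthogonal parts. Its connected components are determined by the statements of order 0. Its model is the **sum** of the models of the components: $ij|K$ holds if $i$ and $j$ lie in different components, and if both lie in a component $C$, it holds exactly when $ij|(K\cap C)$ does. A connected pair has the empty model. Inverting $\Sigma$ preserves connectedness.

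**Lemma 1.** *A connected triple of linearly independent vectors satisfies at most one statement. The three classes $\emptyset$, $\{12\}$, $\{12|3\}$ all occur.*

*Proof.* All correlations lie in $(-1,1)$. Up to permutation, a pair of distinct statements is one of
$$\{12,\,13\},\quad\{12,\,13|2\},\quad\{12|3,\,13|2\},\quad\{12,\,12|3\}.$$
By (2), the first three give $r_{12}=r_{13}=0$; for the third, note that $r_{12}=r_{12}r_{23}^2$. The last gives $r_{12}=r_{13}r_{23}=0$. In each case the triple is disconnected. For existence take $r_{13}=r_{23}=\frac12$ and $r_{12}=\frac18,\,0,\,\frac14$. □

## 2 Regular Gaussian Representations

Introduce eight vertices $k^+,k^-$ for $k\in N$. If $\{i,j,k,l\}=N$, draw the statement $ij|K$ as an edge $k^\pm l^\pm$, where an index has the sign $+$ exactly when it belongs to $K$. For example, $12|3$ is the edge $3^+4^-$. A model is a **matching** if no two of its edges share a vertex. Duality reverses all signs.

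**Lemma 2.** *The model of a positive definite $\Sigma$ is a matching if and only if no row of $\Sigma$ or of $\Sigma^{-1}$ contains two zeros.*

*Proof.* The edges at $l^-$ are the statements about the three vectors other than $v_l$. By Lemma 1, two of them hold if and only if one of these vectors is orthogonal to the other two. This happens for some $l$ exactly when a row of $\Sigma$ contains two zeros. The vertices $l^+$ follow by duality. □

**Lemma 3.** *Exactly 17 regular classes are not matchings. They are six disconnected classes, the following six classes, and the duals of $L_1,\dots,L_5$:*

$$\begin{aligned}
L_1&=\{12|4,\ 13|4,\ 12|34,\ 13|24\},& L_4&=L_1\cup\{23|4,\ 23|14\},\\
L_2&=L_1\cup\{23|1\},& L_5&=L_1\cup\{24|3,\ 24|13,\ 12|3\},\\
L_3&=L_1\cup\{23\},& L_6&=L_1\cup\{24,\ 24|1,\ 12\}.
\end{aligned}$$

*Proof.* The component sizes $1+1+1+1$, $2+1+1$ and $2+2$ give one class each, and $3+1$ gives three by Lemma 1. By Lemma 2, none of these is a matching.

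Let the model be connected and not a matching. After dualizing and permuting, we may assume that the first row of $\Sigma^{-1}$ vanishes in columns 2 and 3. Since $\Sigma^{-1}\Sigma$ is the identity, some vector $e=v_1-cv_4\ne0$ is orthogonal to $v_2,v_3,v_4$. Connectedness gives $c\neq0$, so we rescale to
$$v_1=v_4+e.$$
The triple $v_2,v_3,v_4$ is connected too. By Lemma 1, up to exchanging 2 and 3, its model $J$ is one of
$$\emptyset,\quad\{23\},\quad\{23|4\},\quad\{24|3\},\quad\{24\}.\tag{3}$$

The statements of $L_1$ hold, because the residual of $v_1$ is $e$ in each of them. For $j\in\{2,3\}$ and $K\subseteq\{2,3\}$, with $j\notin K$ where $j$ occurs, we have
$$\sigma_{14|K}=\sigma_{44|K}>0,\qquad \sigma_{1j|K}=\sigma_{4j|K},\qquad \sigma_{4j|1K}=\sigma_{4j|K}\,\frac{\|e\|^2}{\sigma_{11|K}},\qquad \sigma_{23|14}=\sigma_{23|4}.$$
Thus $J$ decides every statement except $23|1$. That statement is equivalent to
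$$r_{23}=\lambda r_{24}r_{34},\qquad\text{where }\lambda=\sigma_{44}/\sigma_{11}.$$
By varying $e$, we can give $\lambda$ any value in $(0,1)$.

Connectedness prevents $r_{23}$ and $r_{24}r_{34}$ from both vanishing. So for each $J$ we can make $23|1$ fail, which gives $L_1,L_3,L_4,L_5,L_6$. If $23|1$ holds, all three correlations are nonzero, $r_{23}\neq r_{24}r_{34}$ and $|r_{23}|<|r_{24}|$. Hence $J=\emptyset$ and the model is $L_2$. It occurs for $r_{24}=r_{34}=\lambda=\frac12$, $r_{23}=\frac18$.

The numbers of statements of orders $0,1,2$ in $L_1,\dots,L_6$ are
$$(0,2,2),\ (0,3,2),\ (1,2,2),\ (0,3,3),\ (0,4,3),\ (2,3,2).$$
Duality reverses these triples, so the eleven connected classes listed are distinct. Finally, the permutation $(12)(34)$ carries $L_6$ to its dual. □

The **shape** of a matching is the multigraph on $N$ obtained by forgetting the signs. Its degrees are at most two. A matching of a given shape is recovered by making one binary choice at each non-isolated vertex, because two edges meeting there must receive opposite signs.

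**Lemma 4.** *There are 41 classes of matchings.*

*Proof.* We distinguish three kinds of shapes.

*a) No two different pairs meet.* We may assume that only the pairs 12 and 34 occur. Up to exchanging 3 and 4, the pair 12 carries nothing, a single statement of order 0, 1 or 2, or one of the double edges
$$D_-=\{12,\ 12|34\},\qquad D_+=\{12|3,\ 12|4\}.$$
The pair 34 independently has six such possibilities. As the two pairs can be exchanged, there are $\binom72=21$ classes.

*b) A path with two or three edges.* There are 8 and 16 choices of signs, respectively. Reversing the path fixes none of the former and four of the latter. This gives $4+10=14$ classes.

*c) A triangle or a quadrangle.* Each vertex gives its sign $+$ either to the next edge or to the previous one, and the order of a statement is the number of plus signs on its edge. Orders 0 and 2 occur where the direction changes, so they alternate. The cyclic sequence of orders determines the matching up to rotation and reflection. The possible sequences are
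$$111,\quad 012,\quad 1111,\quad 0112,\quad 0121,\quad 0202,$$
which gives six classes. □

**Lemma 5.** *The cycles $111$, $1111$, $0112$, $0202$ and the matching $D_-\cup\{34|1,\,34|2\}$ are not regular.*

*Proof.* For positive definite $\Sigma$ put $p_K=\log\det\Sigma_K$, with $p_\emptyset=0$, and
$$[ij|K]=p_{iK}+p_{jK}-p_K-p_{ijK}=-\log\Bigl(1-\frac{\sigma_{ij|K}^2}{\sigma_{ii|K}\,\sigma_{jj|K}}\Bigr).$$
This number is nonnegative, and it vanishes exactly when $ij|K$ holds. Expanding in the $p_K$ verifies the identities

$$\begin{aligned}
{}[12|3]+[13|4]+[14|2]&=[12|4]+[13|2]+[14|3],\\
[12|3]+[23|4]+[34|1]+[14|2]&=[12|4]+[23|1]+[34|2]+[14|3],\\
[12]+[24|3]+[34|1]+[13|24]&=[24]+[12|3]+[13|4]+[34|12],\\
[12]+[13|24]+[34]+[24|13]&=[13]+[12|34]+[24]+[34|12],\\
[12]+[12|34]+[34|1]+[34|2]&=[34]+[34|12]+[12|3]+[12|4].
\end{aligned}$$

The left sides are the five matchings, in the stated order. Each of them therefore forces the additional statements on the right. □

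To represent the other matchings we use two families $\Sigma(\varepsilon,\mathbf u)$, with parameters $\mathbf u=(x,y,s,t)$ and $\mathbf u=(x,y,z)$ respectively:

$$\Sigma^{a}=\begin{pmatrix}1&\varepsilon^2x&\varepsilon&\varepsilon\\ \varepsilon^2x&1&\varepsilon s&\varepsilon t\\ \varepsilon&\varepsilon s&1&\varepsilon^2y\\ \varepsilon&\varepsilon t&\varepsilon^2y&1\end{pmatrix},\qquad
\Sigma^{b}=\begin{pmatrix}1&\varepsilon&\varepsilon^2x&\varepsilon^3z\\ \varepsilon&1&\varepsilon&\varepsilon^2y\\ \varepsilon^2x&\varepsilon&1&\varepsilon\\ \varepsilon^3z&\varepsilon^2y&\varepsilon&1\end{pmatrix}.$$

Expanding $\Sigma_K^{-1}$ in (1) gives
$$\sigma_{ij|K}=\sigma_{ij}-\sum_{k\in K}\sigma_{ik}\sigma_{kj}+\sum_{k,l\in K,\ k\ne l}\sigma_{ik}\sigma_{kl}\sigma_{lj}+O(\varepsilon^4).$$
Hence $\sigma_{ij|K}=\varepsilon^{d}Q_{ij|K}(\varepsilon,\mathbf u)$, where $d$ is the exponent of $\varepsilon$ in the entry $ij$ and $Q_{ij|K}$ is a rational function without poles at $\varepsilon=0$. Put $P_{ij|K}(\mathbf u)=Q_{ij|K}(0,\mathbf u)$, and let $\chi_k$ be 1 if $k\in K$ and 0 otherwise. For $\Sigma^a$ we obtain
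$$P_{12|K}=x-\chi_3s-\chi_4t,\qquad P_{34|K}=y-\chi_1-\chi_2st,\tag{4}$$
and every other $P$ equals $1$, $s$ or $t$. For $\Sigma^b$ we obtain
$$P_{13|K}=x-\chi_2,\qquad P_{24|K}=y-\chi_3,\qquad P_{14|K}=z-xy+(\chi_2-x)(\chi_3-y),\tag{5}$$
and every other $P$ equals $1$.

**Lemma 6.** *In either family, suppose that the polynomials $P_\alpha$, $\alpha\in M$, vanish at $\mathbf u_0$ and have linearly independent gradients there. For each $L\subseteq M$ there is a positive definite matrix for which the statements of $L$ hold, while those of $M\setminus L$ and all $\alpha$ with $P_\alpha(\mathbf u_0)\ne0$ fail.*

*Proof.* Take a neighbourhood of $(0,\mathbf u_0)$ on which $\Sigma$ is positive definite and every $Q_\alpha$ with $P_\alpha(\mathbf u_0)\neq0$ is nonzero. The map $(\varepsilon,\mathbf u)\mapsto(\varepsilon,(Q_\alpha)_{\alpha\in M})$ has surjective derivative at $(0,\mathbf u_0)$. By the implicit function theorem, the image of our neighbourhood contains a neighbourhood of the origin. Choose a point with $\varepsilon\ne0$, with $Q_\alpha=0$ for $\alpha\in L$, and with $Q_\alpha\neq0$ for $\alpha\in M\setminus L$. □

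**Lemma 7.** *The 36 classes of matchings not excluded by Lemma 5 are regular.*

*Proof.* We follow the cases of Lemma 4.

*a)* Use $\Sigma^a$ with $s\neq0$. By (4), the vanishing polynomials $P_{12|K}$ are exactly those of $D_-$ if $(x,t)=(0,-s)$, and exactly those of $D_+$ if $(x,t)=(s,s)$.

First take $s=2$. The four values of $\chi_1+\chi_2st$ are then distinct, so $y$ can be chosen to make any one prescribed $P_{34|B}$ vanish, and no other. The three gradients are independent: the first two are independent, and only the third has a $y$-component. By Lemma 6, every subset of $D_\pm\cup\{34|B\}$ is regular. This covers all classes with at most one double edge.

Next take $(x,y,s,t)=(0,0,1,-1)$ or $(1,1,1,1)$. The vanishing polynomials are exactly those of
$$D_-\cup\{34,\ 34|12\}\qquad\text{or}\qquad D_+\cup\{34|1,\ 34|2\}.$$
The differences within the two double edges are $s+t$ and $1+st$ in the first case, and $s-t$ and $1-st$ in the second. Their gradients in $(s,t)$ are independent at the chosen points. The variables $x$ and $y$ supply two more independent directions, so Lemma 6 applies.

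*b)* Up to permutation, the matching is
$$M=\{13|A,\ 14|C\}\qquad\text{or}\qquad M=\{13|A,\ 14|C,\ 24|B\}.$$
Exactly one of $A,C$ contains 2, and in the second case exactly one of $B,C$ contains 3.

Use $\Sigma^b$ with $x=\chi_2(A)$. Put $y=2$ in the first case and $y=\chi_3(B)$ in the second. Choose $z$ so that $P_{14|C}=0$. Both factors of $(\chi_2-x)(\chi_3-y)$ are nonzero for $K=C$, and the first is zero whenever $\chi_2(K)\ne\chi_2(C)$. So the product takes its value at $C$ for no other $K$, and $P_{14|K}\ne0$ for $K\ne C$. The gradients of the $P_\alpha$, $\alpha\in M$, are independent because (5) is triangular in $x,y,z$.

Lemma 6 gives a matrix satisfying $M$. The only other statements it could satisfy are $13|(A\triangle\{4\})$ and, in the second case, $24|(B\triangle\{1\})$. Put $A_0=A\setminus\{4\}$. Since $A_0\ne C$, both $14|A_0$ and $34|A_0$ fail. Thus the residuals of $v_1,v_3,v_4$ given $A_0$ form a connected triple. By Lemma 1, only one of $13|A_0$ and $13|4A_0$ holds, which excludes the first extra statement. The second is excluded in the same way, using the residuals of $v_1,v_2,v_4$ given $B\setminus\{1\}$.

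*c)* The triangle $012$ is $T=\{12,\ 14|3,\ 13|24\}$. Take
$$\Sigma=\begin{pmatrix}2&0&1&1\\0&1&1&2\\1&1&3&3\\1&2&3&5\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}1&2&0&-1\\2&10&1&-5\\0&1&1&-1\\-1&-5&-1&3\end{pmatrix}.$$
The quadrangle $0121$ is $S=\{12,\ 23|4,\ 34|12,\ 14|3\}$. Take
$$\Sigma=\begin{pmatrix}1&0&2&1\\0&1&1&2\\2&1&8&4\\1&2&4&8\end{pmatrix},\qquad
\Sigma^{-1}=\frac13\begin{pmatrix}8&4&-2&-1\\4&8&-1&-2\\-2&-1&1&0\\-1&-2&0&1\end{pmatrix}.$$
The leading principal minors are $2,2,3,1$ and $1,1,3,9$, so both matrices are positive definite. The required statements follow from the displayed zeros and from $\sigma_{ij}\sigma_{kk}=\sigma_{ik}\sigma_{jk}$ for $ij|k$. By Lemma 2 both models are matchings. Since $T$ and $S$ are maximal matchings, nothing else holds. □

Consequently there are exactly $17+36=53$ regular classes.

## 3 General Gaussian Representations

We sort the singular configurations by their linear dependencies. The first lemma keeps the resulting cases apart, and the second disposes of one of them.

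**Lemma 8.** *The model of a connected configuration determines which proper subsets of the configuration are linearly dependent. In particular, if there is such a subset, the model is not regular.*

*Proof.* By induction on size, it suffices to decide the dependence of a set $C\subsetneq N$, $|C|\geq2$, whose proper subsets are independent. We claim that $C$ is dependent if and only if
$$il\,|\,(C\setminus i)\quad\text{holds for all } i\in C,\ l\notin C.$$
If $C$ is dependent, the residual of each $v_i$ given $C\setminus i$ is zero, so the statements hold. If $C$ is independent, these residuals form a basis of its span, since they are nonzero multiples of the dual basis vectors. The statements would then make every $v_l$, $l\notin C$, orthogonal to that span, contrary to connectedness. □

**Lemma 9.** *If the configuration has rank three and any three of its vectors are independent, then its model is regular.*

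*Proof.* Residuals given two indices are nonzero and collinear, so no statement of order 2 holds. For $t>0$, let $R(t)$ have unit diagonal and off-diagonal entries $\operatorname{sgn}(r_{ij})|r_{ij}|^t$. The equations (2) hold for $R(t)$ exactly when they hold for the correlation matrix $R(1)$.

For $|K|=2$, the function $\det R(t)_{iK,jK}$ is real analytic in $t$ and nonzero at $t=1$. Its zeros are therefore isolated. Since all $|r_{ij}|<1$, the matrix $R(t)$ tends to the identity as $t\to\infty$. Any sufficiently large $t$ avoiding these zeros gives a regular representation of the same model. □

**Lemma 10.** *Exactly 27 classes are representable but not regular.*

*Proof.* In a configuration of rank at most two, the residuals given a nonempty $K$ are collinear. Hence
$$\text{for }K\ne\emptyset,\quad ij|K\iff v_i\text{ or }v_j\text{ lies in the span of }\{v_k:k\in K\}.\tag{6}$$

*i) Disconnected configurations.* A class that is not regular can arise only from a singular component with three vectors. By (6), three distinct lines give $\emptyset$ or $\{12\}$ up to permutation, and both are regular. Two lines give $\{12|3,\,13|2\}$, and one line gives $\{12|3,\,13|2,\,23|1\}$. These last two are not regular by Lemma 1. We obtain **2** classes.

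Now let the configuration be connected. By Lemma 9 we may assume that it has a dependent proper subset. By Lemma 8 its model is not regular, and different patterns of dependent subsets give different models. Three cases remain.

*ii) Rank at most two.* By (6), the model amounts to the partition of the vectors into lines together with the orthogonal pairs of lines. Each line is orthogonal to at most one other.

- The partitions $4$, $3+1$ and $2+2$ give one class each, since connectedness forbids orthogonality.
- For $2+1+1$, there is no orthogonal pair, or one pair that includes the doubled line, or one pair that does not.
- Four distinct lines have zero, one or two orthogonal pairs.

All of these occur in a plane, giving **9** classes.

*iii) Rank three with two parallel vectors.* We may take $v_1=v_4$. Then $v_2,v_3,v_4$ are independent and connected, so their model $J$ is one of the five in (3). All statements $14|K$ fail. A statement with one of $1,4$ in its pair and the other in its condition holds. Every other statement is read from $J$ after replacing 1 by 4. The model determines the parallel pair, and hence $J$ up to exchanging 2 and 3. We obtain **5** classes.

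*iv) Rank three, no parallel vectors, a dependent triple.* We may assume that $v_1,v_2,v_3$ span three distinct lines in a plane. The vector $v_4$ lies outside the plane and, by connectedness, is not orthogonal to it. After rescaling $v_4$ and choosing coordinates,
$$v_i=(a_i,b_i,0)\quad(i\le3),\qquad v_4=(\sqrt{1-\mu},\,0,\,\sqrt\mu),\qquad 0<\mu<1.$$
Let $\{i,j,k\}=\{1,2,3\}$. The statements $i4|jk$ hold because the residual of $v_i$ is zero. The statements $ij|k$ and $ij|k4$ fail because the residuals are nonzero and collinear. The residual of $v_i$ given $j$ is a nonzero multiple of $(-b_j,a_j,0)$, so the remaining statements are decided by
$$\begin{aligned}
i4&\iff a_i=0,& ij&\iff a_ia_j+b_ib_j=0,\\
i4|j&\iff b_j=0,& ij|4&\iff \mu a_ia_j+b_ib_j=0.
\end{aligned}$$

Consider the three distinct slopes $m_i=b_i/a_i\in\mathbb R\cup\{\infty\}$. A pair with slopes $0,\infty$ satisfies both equations on the right. Any other pair containing $0$ or $\infty$ satisfies neither. For the remaining pairs the equations read $m_im_j=-1$ and $m_im_j=-\mu$. No such pair satisfies both, and each equation holds for at most one pair because the slopes are distinct. Up to permuting $1,2,3$, the statements that hold besides the three $i4|jk$ are therefore as follows.

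- If both $0$ and $\infty$ occur, say $m_1=0$ and $m_2=\infty$, they are $\{12,\ 12|4,\ 24,\ 24|1,\ 34|1\}$.
- If exactly one occurs, say as $m_3$, they are $\{14|3,\ 24|3\}$ or $\{34\}$, together with one of $\emptyset$, $\{12\}$, $\{12|4\}$.
- If neither occurs, they are $\emptyset$, $\{12\}$, $\{12|4\}$ or $\{12,\ 13|4\}$.

All eleven possibilities occur for $\mu=\frac12$. Take the slopes $(0,\infty,1)$, the slopes $(1,-1,-\frac12)$, and the nine triples $(1,m_2,m_3)$ with $m_2\in\{2,-1,-\frac12\}$ and $m_3\in\{0,\infty,3\}$. The dependent triple is unique, so a permutation relating two of these models must fix 4. No permutation of $1,2,3$ relates two of the listed sets, and we obtain **11** classes.

The total is $2+9+5+11=27$. □

Together with the 53 classes of Section 2, this proves the Theorem.

## 4 Conclusion and Open Problems

The classification needs only Gram matrices, five identities between logarithms of minors, and the implicit function theorem. As a check, which the proof does not use, one can count labelled models. Section 2 gives 38 disconnected models, 128 other non-matchings and $513-50$ matchings, 629 in all. The four cases of Lemma 10 add $16+42+42+148$, for a total of 877. These totals agree with [4], and the number 513 of all matchings agrees with [6].

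Lemmas 6 and 7 do not assert that the representing matrices are rational. Rational representations over four variables are known from [2] and [11], and [11] shows that they need not exist for larger numbers of variables.

The argument is specific to four variables. With five, every statement lies in three minors on three variables, so the graph of Section 2 becomes a hypergraph. It would be interesting to know how many of its matchings are representable by the method of Lemma 6.

## References

1. Lněnička, R., Matúš, F.: On Gaussian conditional independence structures. Kybernetika **43**, 327–342 (2007)
2. Šimeček, P.: Gaussian representation of independence models over four random variables. COMPSTAT (2006)
3. Boege, T., D'Alì, A., Kahle, T., Sturmfels, B.: The geometry of gaussoids. arXiv:1710.07175
4. Šimeček, P.: Conditional-independence structures of four binary variables. arXiv:2612.43101
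5. Studený, M.: Structural semigraphoids. International Journal of General Systems **22**, 207–217 (1994)
6. Boege, T., Kahle, T.: Construction methods for gaussoids. Kybernetika **56**, 1045–1062 (2020)
7. Boege, T.: Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. arXiv:2010.11914
8. Matúš, F.: Conditional independences in Gaussian vectors and rings of polynomials. In: Conditionals, Information, and Inference, 152–161. Springer (2005)
9. Matúš, F.: On patterns of conditional independences and covariance signs among binary variables. Acta Mathematica Hungarica **154** (2018)
10. Lauritzen, S.L.: Graphical Models. Oxford University Press (1996)
11. Boege, T.: Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589

## Appendix

The list contains one model from each class, arranged by the cases of the proof. The numbering of [2] is not used. The number of classes in each group is given in parentheses.

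**Regular classes (53).**

- (6) Sums with component sizes $1+1+1+1$, $2+1+1$, $2+2$, and sums of a single variable with a connected triple having model $\emptyset$, $\{12\}$ or $\{12|3\}$.
- (11) $L_1,\dots,L_6$ and the duals of $L_1,\dots,L_5$.
- (4) $\emptyset$, $\{12\}$, $\{12|3\}$, $\{12|34\}$.
- (6) $\{12,\,34\}$, $\{12,\,34|1\}$, $\{12,\,34|12\}$, $\{12|3,\,34|1\}$, $\{12|3,\,34|12\}$, $\{12|34,\,34|12\}$.
- (8) $D_-$ or $D_+$, alone or with one of $34$, $34|1$, $34|12$.
- (2) $D_-\cup\{34,\,34|12\}$ and $D_+\cup\{34|1,\,34|2\}$.
- (4) One of $13|2$, $13|24$ with one of $14$, $14|3$.
- (3) $14$ with one of $\{13|2,\,24|3\}$, $\{13|2,\,24|13\}$, $\{13|24,\,24|13\}$.
- (3) $14|23$ with one of $\{13,\,24\}$, $\{13,\,24|1\}$, $\{13|4,\,24|1\}$.
- (4) $14|2$ with one of $13$, $13|4$ and one of $24|3$, $24|13$.
- (2) $T=\{12,\,14|3,\,13|24\}$ and $S=\{12,\,23|4,\,34|12,\,14|3\}$.

**Classes with only singular representations (27).**

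- (2) Sums of a single variable with $\{12|3,\,13|2\}$ or $\{12|3,\,13|2,\,23|1\}$.
- (9) The models, given by orthogonality and (6), of four vectors in a plane with slopes $(0,0,0,0)$, $(0,0,0,1)$, $(0,0,1,1)$, $(0,0,1,2)$, $(0,0,1,\infty)$, $(0,0,1,-1)$, $(0,1,2,3)$, $(0,1,2,\infty)$, $(0,\infty,1,-1)$.
- (5) $L_1\cup\{24|1,\,34|1,\,24|13,\,34|12\}$ with one of $\emptyset$, $\{23\}$, $\{23|1,\,23|4,\,23|14\}$, $\{12|3,\,24|3\}$, $\{12,\,24\}$.
- (11) $\{14|23,\,24|13,\,34|12\}$ with one of the eleven sets in case iv) of Lemma 10.
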